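# The Finite-Sample Form of Eberhardt's Bound: Error Exponents for Orienting a Known Essential Graph in Gaussian Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An essential graph with clique number $\omega\ge2$ can be oriented by $k=\lceil\log_2\omega\rceil$ interventions of unbounded size if their outcomes are read without error. We determine what $T\ge k$ interventions achieve when each supplies only $n$ samples. The model is linear Gaussian with noise level at most $\sigma$, the essential graph is known, and each undirected edge carries an effect of size at least a known $\beta$. For every fixed essential graph, as $\beta\to0$ and $Tn\beta^2\to\infty$, the minimax error probability is

$$\exp\Big\{-(1+o(1))\,(T-k+1)\,\frac{n\beta^2}{8\sigma^2}\Big\}.$$

If the targets are fixed in advance, $T-k+1$ is replaced by the best minimum distance of a binary code with $\omega$ words of length $T$. The ratio of the two exponents is unbounded over $\omega$ and $T$. When the number of undirected edges per vertex is bounded, the same exponents govern the worst-case expected structural Hamming distance for any number of variables. This gives a sharp sample size threshold for exact recovery, attained in polynomial time.

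**Keywords:** active learning, causal inference, interventions, essential graph, minimax rate

## 1 Introduction

Observational data determine a causal directed acyclic graph (DAG) up to its Markov equivalence class, which is represented by a partially directed essential graph. Orienting the remaining edges takes experiments. Eberhardt (2008) conjectured, and Hauser and Bühlmann (2014) proved, that $k=\lceil\log_2\omega\rceil$ experiments are sufficient and in the worst case necessary, where $\omega$ is the size of the largest undirected clique. All $k$ targets can be fixed beforehand, so this bound gives no credit for reacting to the data.

The bound assumes infinitely many samples per experiment. Hauser and Bühlmann examined finite samples by simulation, varying the number $T$ of experiments and the sample size $n$. They noted that an active learner can reach a fully oriented but wrong graph and then has no target left to propose. This leaves two questions. What should be done after experiment $k$, and how much is each further experiment worth?

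We answer both for linear Gaussian models with a known essential graph, in the limit where the smallest effect to be detected tends to zero. One experiment on a single edge has an error exponent $s$, defined below. We show that $T$ experiments on an entire graph have the optimal exponent $(T-k+1)s$. Thus exactly $k-1$ experiments are lost to identifiability, and every other one counts in full. Targets fixed in advance achieve only $d(T,\omega)s$, where $d(T,\omega)$ is the best minimum distance of a binary code with $\omega$ words of length $T$.

Most theory on intervention design assumes error-free outcomes. It covers separating systems (Hyttinen et al., 2013), randomized designs (Hu et al., 2014), small targets (Shanmugam et al., 2015) and the verification of a given DAG (Choo et al., 2022). With finite samples, Greenewald et al. (2019) treat trees. Elahi et al. (2024) give a fixed-confidence method for discrete models. Xu and Zhang (2026) give one for Gaussian models with single-vertex targets, optimal up to an instance-dependent constant. These methods may change the target after every sample, and their bounds do not describe the dependence on $T$. Faller and Janzing (2025) and Harviainen et al. (2026) study error correction for observational independence tests.

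Several of our ingredients are borrowed. The first $k$ targets are those of Hauser and Bühlmann (2014). Orienting an edge by the dependence between an intervened vertex and its neighbor follows He and Geng (2008). That a DAG is verified by cutting its covered arrows is due to Choo et al. (2022). Search by reversal of covered arrows builds on Chickering (1995) and was used with interventions by Wang et al. (2017). Designing an experiment for the current best guess goes back to Chernoff (1959), and the benefit of feedback in error correction to Berlekamp (1964). The main new step is a counting argument which shows that checking a *wrong* guess loses nothing in the exponent.

Section 2 sets up the model, and Section 3 collects facts about graphs. Section 4 presents the strategy and the results. The proofs are in the appendix.

## 2 Model

### 2.1 Causal Calculus

Let $D$ be a DAG on $[p]=\{1,\dots,p\}$. A linear Gaussian model on $D$ is a system

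$$X_b=\sum_{a\in\mathrm{pa}_D(b)}\gamma_{ab}X_a+\varepsilon_b,\qquad b\in[p],$$

with independent centered Gaussian errors. An intervention with **target** $I\subset[p]$ replaces the variables $X_a$, $a\in I$, by independent standard normal variables. Targets may have any size. We write $\mathrm{Cov}_I$ for covariances under this intervention.

Let $G$ be the observational essential graph of $D$, and $\mathbf D(G)$ its equivalence class. Undirected edges of $G$ are called **lines**. A target **cuts** a line if it contains exactly one endpoint.

The class $\mathcal M(G,\beta,\sigma)$ consists of the linear Gaussian models on DAGs $D\in\mathbf D(G)$ that satisfy the following for every target $I$.

* **(A1)** If a line of $G$ is oriented $a\to b$ in $D$, with $a\in I$ and $b\notin I$, then $|\mathrm{Cov}_I(X_a,X_b)|\ge\beta$.
* **(A2)** Under the intervention at $I$, the covariance matrix of the non-intervened variables has largest eigenvalue at most $\sigma^2$.

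The covariance in (A1) is the total effect of $a$ on $b$ in the intervened system. If instead $b\to a$ in $D$, it is zero, because $b$ is not a descendant of $a$. Since $\beta$ is only a lower bound, a model may mix weak and strong effects.

### 2.2 Active Learning

The learner knows $G$ and $\beta$. In rounds $t=1,\dots,T$ it chooses a target $I_t$ and receives $n$ fresh independent samples under that intervention. It then returns an orientation $\hat D$ of the lines. The structural Hamming distance $\mathrm{SHD}(\hat D,D)$ is the number of wrongly oriented lines.

An **active** strategy may use earlier data to choose $I_t$. A **passive** strategy fixes all targets in advance. Both may randomize and repeat targets. We put

$$s=\frac{n\beta^2}{8\sigma^2},\qquad k=\lceil\log_2\omega\rceil,\qquad B=T-k+1 .$$

Here $\omega\ge2$ is the size $\omega(G)$ of the largest clique of lines, or an upper bound for it where stated. For $T\ge k$, let $d(T,\omega)$ be the largest $d$ such that $\{0,1\}^T$ contains $\omega$ words at pairwise Hamming distance at least $d$. Repeating a code of length $k$ shows that $d(T,\omega)\ge\lfloor T/k\rfloor$. Hence both $B$ and $d(T,\omega)$ lie between $T/(2k)$ and $T$.

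## 3 Graph Theoretic Background

The connected components of the graph of lines are the **chain components** of $G$. We use the following standard facts (Andersson et al., 1997; Hauser and Bühlmann, 2012, 2014).

* Chain components are chordal, and all vertices of a chain component have the same parents in $G$.
* $\mathbf D(G)$ consists of the graphs obtained by orienting each chain component without directed cycles and without v-structures.
* The graph of lines has a proper coloring with $\omega(G)$ colors.
* Any clique of a chain component can be placed first in a perfect elimination ordering, that is, an ordering in which the earlier neighbors of each vertex form a clique. Permuting the initial clique preserves this property. Orienting along such an ordering creates no cycle and no v-structure.

An arrow $a\to b$ of a DAG $H$ is **covered** if $\mathrm{pa}_H(b)=\mathrm{pa}_H(a)\cup\{a\}$.

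**Proposition 1** (Chickering, 1995). *Let $H\in\mathbf D(G)$.*

*(i) Reversing a covered arrow of $H$ gives a member of $\mathbf D(G)$.*

*(ii) If $H'\in\mathbf D(G)$ and $H'\ne H$, some covered arrow of $H$ is reversed in $H'$.*

The in-degrees of the endpoints of a covered arrow differ by one. Therefore the single target

$$\mathrm{odd}(H)=\{v:\ |\mathrm{pa}_H(v)|\text{ is odd}\}$$

cuts every covered arrow of $H$.

We also need to exchange parts of two equivalent DAGs. A set of lines is **connected** if it forms a connected graph.

**Lemma 1.** *Let $H,H'\in\mathbf D(G)$ and let $F$ be a set of lines. Suppose $H$ and $H'$ agree on every line outside $F$ that shares a vertex with a line of $F$. Then orienting $F$ as in $H'$ and all other edges as in $H$ gives a member of $\mathbf D(G)$.*

## 4 Optimal Intervention Targets

### 4.1 Checking and Repairing an Estimate

Suppose $I_t$ cuts the line $f=\{a,b\}$, with $a\in I_t$. Let $A_t(a)$ be the set of vertices of $I_t$ within distance $8T$ of $a$ in the graph of lines. Regress $X_b$ on $X_{A_t(a)}$ by least squares, using the data of round $t$. Let $y_{t,f}$ be the coefficient of $X_a$, or $0$ if the design is singular. Its error is

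$$z_{t,f}=y_{t,f}-\mathrm{Cov}_{I_t}(X_a,X_b).$$

We set $z_{t,f}=0$ if $I_t$ does not cut $f$.

Let $N_f(t)$ be the number of rounds up to $t$ that cut $f$. Their estimates form a vector in $\mathbb R^{N_f(t)}$. Each orientation of $f$ permits a closed set of true values: a coordinate has absolute value at least $\beta$ if the tail was intervened in that round, and is zero otherwise. The **verdict** on $f$ at time $t$ is the orientation whose set is nearer to the estimates in Euclidean distance. Ties are broken by a fixed rule.

The two sets are at distance $\beta\sqrt{N_f(t)}$ from each other. Hence a wrong verdict at time $t$ implies

$$\sum_{r\le t}z_{r,f}^2\ \ge\ N_f(t)\,\beta^2/4. \tag{1}$$

**Algorithm 1** (OptCheck). *Input:* $G$ and $T\ge k$.

1. Color the graph of lines properly with colors in $\{0,\dots,2^k-1\}$. For $t=1,\dots,k$, intervene at the vertices whose color has $t$-th binary digit $1$.
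2. Let $D_k$ be a member of $\mathbf D(G)$ that disagrees with the fewest verdicts at time $k$.
3. For $t=k+1,\dots,T$:
   * *Check.* Intervene at $\mathrm{odd}(D_{t-1})$ and update the verdicts.
   * *Repair.* Starting from $D_{t-1}$, reverse a covered arrow that disagrees with its verdict, and repeat until none is left. Call the result $D_t$.
4. Return $D_T$.

Step 1 cuts every line. Each reversal removes one disagreement, so the repair terminates. For every $t\ge k$, all covered arrows of $D_t$ agree with the verdicts at time $t$. For $t=k$ this follows from minimality and Proposition 1(i).

Define the **weight** $w(f)$ of a line as the largest $N_f(t)$ over the times $t\in\{k,\dots,T\}$ at which its verdict is wrong. Put $w(f)=0$ if there is no such time. Call a set of lines **heavy** if it is connected, has at most $8B$ elements, and has total weight at least $B$.

**Proposition 2.** *For every essential graph $G$, every true DAG $D\in\mathbf D(G)$ and every sequence of verdicts,*

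$$\mathrm{SHD}(D_T,D)\ \le\ 3\cdot\#\{\text{lines that belong to a heavy set}\}.$$

This statement is deterministic. It says that the final errors must be paid for by $B$ misleading measurements close together. The next lemma bounds the probability of that event.

**Lemma 2.** *Fix $\sigma$, $T$ and $\Delta$, and let $\beta\to0$ and $s\to\infty$. Suppose each vertex of $G$ lies on at most $\Delta$ lines. For every connected set $F$ of at most $8T$ lines and every $j\in\{1,\dots,T\}$,*

$$P\Big(\sum_{t\le T}\sum_{f\in F}z_{t,f}^2\ge j\beta^2/4\Big)\le e^{-(1-o(1))js}.$$

*The $o(1)$ is uniform over $p$, $G$, $F$, all strategies and all models in $\mathcal M(G,\beta,\sigma)$.*

### 4.2 Exact Error Exponents

Each of the following results has an active and a passive version. The infimum ranges over strategies of the respective kind, and

$$J=\begin{cases}T-\lceil\log_2\omega\rceil+1&\text{for active strategies,}\\ d(T,\omega)&\text{for passive strategies.}\end{cases}$$

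**Theorem 1.** *Fix $\sigma>0$ and an essential graph $G$ with $\omega=\omega(G)\ge2$.*

*(i) If $T<k$ and $\beta$ is small enough, every strategy errs with probability at least $1/(2\cdot\omega!)$ on some model in $\mathcal M(G,\beta,\sigma)$, whatever $n$ is.*

*(ii) Let $T\ge k$, $n$ and $\beta$ vary so that $\beta\to0$ and $Ts\to\infty$. Then*

$$\inf\ \sup_{\mathcal M(G,\beta,\sigma)}P(\hat D\ne D)=e^{-(1+o(1))Js}.$$

The exponent survives when the number of variables grows. Let $\mathcal G(p,\omega,\Delta)$ be the set of essential graphs on $[p]$ with $\omega(G)\le\omega$ in which each vertex lies on at most $\Delta$ lines. The number of arrows is unrestricted.

**Theorem 2.** *Fix $\sigma>0$, $\omega\ge2$ and $\Delta\ge\omega-1$. Let $p\ge\omega$, $T\ge k$, $n$ and $\beta$ vary so that $\beta\to0$ and $Ts\to\infty$. Then*

$$\sup_{G\in\mathcal G(p,\omega,\Delta)}\ \inf\ \sup_{\mathcal M(G,\beta,\sigma)}E\,\mathrm{SHD}(\hat D,D)=p\,e^{-(1+o(1))Js}.$$

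**Corollary 1.** *Fix $\sigma,\omega,\Delta$ as in Theorem 2 and $\epsilon\in(0,1)$. Let $p\to\infty$ and $\beta\to0$, with any sequence $T\ge k$, and put*

$$n^*=\frac{8\sigma^2\ln p}{\beta^2J}.$$

*(i) If $n\ge(1+\epsilon)n^*$, some strategy recovers $D$ with probability tending to one, uniformly over $G\in\mathcal G(p,\omega,\Delta)$ and $\mathcal M(G,\beta,\sigma)$.*

*(ii) If $n\le(1-\epsilon)n^*$, the worst-case recovery probability of every strategy over these graphs and models tends to zero.*

All lower bounds remain true if the learner is told the observational distribution. For bounded $T$, OptCheck attains the active bounds. For growing $T$, it comes arbitrarily close to the optimal exponent when run with a large constant number of rounds, each repeated several times.

### 4.3 Discussion

**The price of few experiments.** The total sample size for active exact recovery is

$$Tn^*=\frac{T}{T-k+1}\cdot\frac{8\sigma^2\ln p}{\beta^2}.$$

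Using only $k$ experiments thus takes $k$ times as many samples as unlimited adaptation. With $2k-1$ experiments the factor is below two. Randomization, which can reduce the expected number of error-free experiments (Hu et al., 2014), does not improve the exponent.

**The value of adaptation.** The inequality $d(T,\omega)\le T-k+1$ is the bound of Singleton (1964). Binary codes rarely meet it, but the active exponent always does. For example, $d(4,4)=2$, so with $\omega=T=4$ a passive design needs 50% more samples.

The gap is unbounded. Take $\omega=2^k$ and $T=k+\lfloor\log_2k\rfloor$. Then $2^k(T+1)>2^T$, so $\{0,1\}^T$ cannot hold $\omega$ disjoint Hamming balls of radius one. Hence $d(T,\omega)\le2$, and the ratio of the exponents exceeds $\frac12\log_2\log_2\omega$.

**Running time.** Only step 2 of OptCheck needs comment. Its constraints forbid directed triangles and v-structures (see the proof of Lemma 1). Take a clique tree of each chain component and replace each clique by the set of lines that meet it. These sets have at most $\omega\Delta$ elements, every constraint lies within one of them, and the sets containing a given line form a subtree. Dynamic programming therefore solves step 2 in time $2^{O(\omega\Delta)}p$. The whole strategy is polynomial for fixed $\Delta$.

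## 5 Conclusion

For linear Gaussian models with a known essential graph and a vanishing lower bound on effects, Eberhardt's number is an exact offset in the error exponent. The optimal continuation after $\lceil\log_2\omega\rceil$ experiments is to intervene at the vertices of odd estimated in-degree and to reverse the covered arrows that the pooled evidence rejects.

We have not determined the exponent for an unknown essential graph, for targets of bounded size, or for fixed $\beta$. The results for growing $p$ also require a bounded number of lines per vertex.

## Appendix: Proofs

### A.1 The Deterministic Guarantee

*Proof of Lemma 1.* In an oriented chordal graph, a shortest directed cycle is a triangle, since a chord would give a shorter one. It therefore suffices to exclude directed triangles and v-structures within chain components.

Each such configuration consists of lines that pairwise share a vertex. If one of them is in $F$, all are oriented as in $H'$. Otherwise all are oriented as in $H$. Both cases are impossible. ∎

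*Proof of Proposition 2.* Let $W$ be the set of lines of positive weight. Since $N_f(k)\ge1$ for all $f$, these are exactly the lines whose verdict is wrong at some time $t\ge k$. Let $U$ consist of $W$ and the lines on which $D_k$ differs from $D$.

A repair only turns a line towards its verdict. Hence every DAG visited by the algorithm agrees with $D$ outside $U$. Let $F$ be a connected component of $U$. Lemma 1 then allows us to reset $F$ to its true orientation in any visited DAG.

*Claim 1: at least half of the lines of $F$ lie in $W$.*

Resetting $F$ in $D_k$ cannot reduce the number of disagreements with the verdicts at time $k$. So at least half of the lines of $F$ on which $D_k$ and $D$ differ have a wrong verdict at that time. All other lines of $F$ are in $W$ by the definition of $U$.

*Claim 2: if $D_T$ differs from $D$ on $F$, then $\sum_{f\in F}w(f)\ge B$.*

For each $t\in\{k,\dots,T\}$ we find a line $f_t\in F$ such that

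$$f_t\text{ is covered in }D_t\qquad\text{and}\qquad 1\le N_{f_t}(t)\le w(f_t). \tag{2}$$

First suppose that $D_t$ differs from $D$ on $F$. Apply Proposition 1(ii) to $D_t$ and the DAG obtained from it by resetting $F$. This gives a wrongly oriented covered arrow $f_t\in F$ of $D_t$. It agrees with its verdict at time $t$. That verdict is therefore wrong, and (2) holds.

Now consider the times at which $D_t$ agrees with $D$ on $F$, if there are any. Let $t^*<T$ be the last one. The repair in round $t^*+1$ reverses some line of $F$; let $g$ be the first. The verdict on $g$ at time $t^*+1$ is wrong, so $w(g)\ge N_g(t^*+1)$.

Every line that meets $g$ is either in $F$ or outside $U$. Hence the endpoints of $g$ have their true parent sets in every visited DAG that agrees with $D$ on $F$. Just before its reversal, $g$ was covered in such a DAG. It is therefore covered in all of them. Thus $f_t=g$ satisfies (2) at all the times under consideration.

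For $t<T$, the target $I_{t+1}=\mathrm{odd}(D_t)$ cuts $f_t$. Consequently, if $t<t'$ and $f_t=f_{t'}$, then $N_{f_t}(t)<N_{f_{t'}}(t')$. The $B$ pairs $(f_t,N_{f_t}(t))$ are thus distinct. By (2), at most $w(f)$ of them have first entry $f$. This proves Claim 2.

It remains to show that at least a third of the lines of $F$ lie in heavy sets whenever $D_T$ differs from $D$ on $F$. Let $m=|F|$. If $m<4B$, then $F$ itself is heavy by Claim 2.

If $m\ge4B$, take a closed walk that traverses each line of $F$ exactly twice. Consider its $2m$ cyclic windows of $8B$ consecutive steps. By Claim 1, a window has on average at least $4B$ steps in $W$. The fraction $q$ of windows with at least $2B$ such steps satisfies $4B\le8Bq+2B(1-q)$, so $q\ge1/3$.

Each of these windows contains at least $B$ distinct lines of $W$, so its lines form a heavy set. Each line is the first step of exactly two windows. Hence at least $m/3$ lines of $F$ lie in heavy sets. Summing over the components of $U$ completes the proof. ∎

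### A.2 Upper Bounds

*Proof of Lemma 2.* Constants may depend on $\sigma$, $T$ and $\Delta$. Condition on the history before round $t$ and on $I_t$. For a cut line $f=\{a,b\}\in F$ with $a\in I_t$, write $A=A_t(a)$ and

$$\xi_{ab}=X_b-\sum_{a'\in A}\mathrm{Cov}_{I_t}(X_{a'},X_b)\,X_{a'} .$$

This is the residual of the projection of $X_b$ on $X_A$. Let $\hat S$ and $v$ be the sample means of $X_AX_A^\top$ and $X_A\xi_{ab}$ in round $t$. Then $z_{t,f}=(\hat S^{-1}v)_a$. Put $\tilde z_{t,f}=v_a$, and $\tilde z_{t,f}=0$ for uncut lines. We regard $z$ and $\tilde z$ as vectors in $\mathbb R^{T\times F}$.

*Linearization.* The entries of $\hat S-\mathrm{Id}$ and $v$ are means of centered subexponential variables. Their total number, over all $t$ and $f\in F$, is bounded. By Bernstein's inequality, each exceeds $K\beta$ in absolute value with probability at most $2e^{-cK^2n\beta^2}$, provided $K\beta\le1$. For a large constant $K$ we obtain

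$$\|z-\tilde z\|=O(\beta^2)\quad\text{outside an event of probability }O(e^{-Ts}). \tag{3}$$

*One direction.* Fix a unit vector $M\in\mathbb R^{T\times F}$ with rows $M_t$. One sample of round $t$ contributes to $n\langle M,\tilde z\rangle$ the amount

$$Y=\sum_aX_a\zeta_a,\qquad \zeta_a=\sum_bM_{t,\{a,b\}}\,\xi_{ab}.$$

The sums run over the cut lines $\{a,b\}\in F$ with $a\in I_t$.

Any two vertices of $F$ are within distance $8T$. So every intervened endpoint in the sum belongs to every set $A_t(a)$ involved. The Gaussian vector $\zeta$ is therefore independent of the standard normal vector $(X_a)_a$. Moreover, $\zeta_a$ is a projection residual of $\sum_bM_{t,\{a,b\}}X_b$, so (A2) gives $\mathrm{tr}\,\mathrm{Cov}(\zeta)\le\sigma^2\|M_t\|^2$. For $0<u<1/\sigma$,

$$Ee^{uY}=Ee^{u^2\|\zeta\|^2/2}=\det\big(\mathrm{Id}-u^2\mathrm{Cov}(\zeta)\big)^{-1/2}\le\big(1-u^2\sigma^2\|M_t\|^2\big)^{-1/2}.$$

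Here we used $\prod(1-x_i)\ge1-\sum x_i$ for $x_i\in[0,1]$. The bound does not depend on the history. Conditioning round by round and using the same inequality again gives

$$Ee^{un\langle M,\tilde z\rangle}\le(1-u^2\sigma^2)^{-n/2}.$$

For $0<x=O(\beta)$, Markov's inequality with $u=x/\sigma^2$ yields

$$P(\langle M,\tilde z\rangle\ge x)\le\exp\{-(1-O(\beta^2))\,nx^2/(2\sigma^2)\}. \tag{4}$$

*All directions.* Fix $\epsilon\in(0,1)$. There is a set of unit vectors, of bounded size, over which $\max_M\langle M,x\rangle\ge(1-\epsilon)\|x\|$ for every vector $x$. Suppose $\|z\|\ge\beta\sqrt j/2$ and the estimate in (3) holds. For small $\beta$, some $M$ in this set then has $\langle M,\tilde z\rangle\ge(1-\epsilon)^2\beta\sqrt j/2$.

By (3) and (4), the probability in the lemma is at most a constant times $e^{-(1-o(1))(1-\epsilon)^4js}$. Since $s\to\infty$ and $\epsilon$ is arbitrary, the lemma follows. ∎

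*Proof of the upper bounds in Theorems 1 and 2.* First let $T$ be bounded.

For active strategies, use OptCheck. By (1), a heavy set $F$ satisfies $\sum_t\sum_{f\in F}z_{t,f}^2\ge B\beta^2/4$. There are $O(p)$ connected sets of at most $8B$ lines. Proposition 2 and Lemma 2 give

$$E\,\mathrm{SHD}(D_T,D)\le p\,e^{-(1-o(1))Bs}.$$

For passive strategies, color the graph of lines properly with the $\omega$ words of an optimal code. In round $t$, intervene at the vertices whose word has $t$-th digit $1$. Return the final verdicts. Every line is cut at least $d(T,\omega)$ times, so (1) and Lemma 2, applied to single lines, give the claimed bound.

Now let $T$ be arbitrary, and write $J(T)$ for $J$. Fix $\epsilon\in(0,1)$ and choose $T_0$ with

$$J(T_0)/T_0\ge(1-\epsilon)\sup_TJ(T)/T .$$

The case $T\le T_0/\epsilon$ has been treated. For larger $T$, run the $T_0$-round strategy, repeat each target $\lfloor T/T_0\rfloor$ times, and pool these samples. The resulting exponent is, up to a factor $1-o(1)$,

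$$J(T_0)\lfloor T/T_0\rfloor s\ \ge\ (1-\epsilon)^2J(T)s.$$

As $\epsilon$ is arbitrary, this proves the upper bound in Theorem 2. The one in Theorem 1 follows from $P(\hat D\ne D)\le E\,\mathrm{SHD}(\hat D,D)$ with $p$ fixed. ∎

### A.3 Lower Bounds

Fix $G$; constants may now depend on $G$ and $\sigma$. Let $C$ be a clique of lines of size $\omega$, and $R$ the common parent set of its vertices in $G$. For each ordering $\pi$ of $C$, orient its chain component along a perfect elimination ordering that starts with $\pi$. Keep the rest of this ordering and the orientations of all other components fixed. This defines $D_\pi\in\mathbf D(G)$.

Put $\beta_0=\beta+\beta^{3/2}$ and $\sigma_0^2=\sigma^2(1-\sqrt\beta)$. Give each vertex outside $C$ the coefficient $\beta_0$ on every parent and the error variance $\sigma_0^2$. On $C$, let

$$X_C=\beta_0\Big(\sum_{r\in R}X_r\Big)\mathbf 1+\eta,\qquad \eta\sim N\big(0,\ \sigma_0^2[(1-\beta_0)\mathrm{Id}+\beta_0\mathbf 1\mathbf 1^\top]\big).$$

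Factorizing this conditional law along $\pi$ gives a linear Gaussian model on $D_\pi$. A vertex with $i$ predecessors in $C$ has:

* the coefficient $c_i=\beta_0/(1+(i-1)\beta_0)$ on each predecessor;
* the coefficient $\beta_0(1-ic_i)$ on each vertex of $R$;
* the error variance $\sigma_0^2(1-ic_i\beta_0)$.

All coefficients are $\beta_0+O(\beta^2)$, hence at least $\beta$ when $\beta$ is small. They are positive, so each total effect along an arrow is at least the direct one. This gives (A1).

Let $V^I$ be diagonal, with entries $1$ on $I$ and $\sigma_0^2$ elsewhere, and let $E_{uv}$ denote the matrix units. The covariance matrix under the target $I$ is

$$\Sigma_\pi^I=V^I+\beta_0\sum_{u\to v\in D_\pi,\ v\notin I}V^I_{uu}\,(E_{uv}+E_{vu})+O(\beta^2). \tag{5}$$

This gives (A2) for small $\beta$. The models also have the following property.

**(P)** If a block $S$ of consecutive vertices of $\pi$ is contained in $I$ or disjoint from $I$, permuting $S$ does not change the law under $I$.

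Indeed, the factors of $S$ in the interventional density are either all replaced, or they multiply to the conditional density of $X_S$ given $X_R$ and the predecessors of the block. The other factors do not change. In particular, all the models share one observational law.

Fix a strategy. Let $P_\pi$ be the law of its entire history, including its internal randomness, under the model on $D_\pi$. The next lemma adapts the halving argument of Eberhardt et al. (2005) to noisy data.

**Lemma 3.** *There is an ordering $\pi$ such that, with $P_\pi$-probability at least $1/\omega!$, none of the first $\min(T,k-1)$ targets cuts the line between the last two vertices of $\pi$.*

*Proof.* We generate these rounds while building an ordering. Start with $S=C$ and an empty prefix. Given $I_t$, replace $S$ by the larger of $S\cap I_t$ and $S\setminus I_t$, taking the first in a tie. Append the other part to the prefix in increasing order. By (P), all orderings with this prefix have the same law under $I_t$. Draw the data from that law.

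At the end, $|S|\ge\omega/2^{k-1}>1$. Append $S$ in increasing order to obtain an ordering $\Pi$. It is a function of the targets, and its last two vertices have not been separated. On the event $\{\Pi=\pi\}$, the generated history has the same density as under $P_\pi$. Hence $\sum_\pi P_\pi(\Pi=\pi)=1$, and one term is at least $1/\omega!$. ∎

*Proof of Theorem 1(i).* Take $\pi$ from Lemma 3, and let $\pi'$ swap its last two vertices. By (P), the measures $P_\pi$ and $P_{\pi'}$ coincide on the event that the line between them is never cut. Every output is wrong for at least one of $D_\pi$ and $D_{\pi'}$. So the two error probabilities sum to at least $1/\omega!$. ∎

*Proof of the lower bound in Theorem 1(ii).* Let $\pi$ and $\pi'$ differ by a swap of consecutive vertices $a,b$, and put $f=\{a,b\}$. Define a law $Q$ of the history by running the strategy on samples from $N(0,\tfrac12(\Sigma^I_\pi+\Sigma^I_{\pi'}))$ whenever the target is $I$. If $I$ does not cut $f$, this is the common law of the two models.

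We can choose $\pi$, $a$ and $b$ so that

$$Q(N_f(T)\le J)\ge1/\omega!. \tag{6}$$

For active strategies, use Lemma 3. Its event implies $N_f(T)\le T-k+1$ and has the same probability under $Q$ as under $P_\pi$.

For passive strategies, the targets assign a word in $\{0,1\}^T$ to each vertex of $C$. Two of these words are within distance $d(T,\omega)$. So some fixed pair has this property with probability at least $1/\binom\omega2\ge1/\omega!$. Make that pair consecutive in $\pi$.

If $I$ cuts $f$, then (5) gives

$$\delta:=\tfrac12(\Sigma_\pi^I-\Sigma_{\pi'}^I)=\pm\tfrac12\beta_0(E_{ab}+E_{ba})+O(\beta^2).$$

Consider the log-likelihood ratio of the midpoint Gaussian against either model, for one sample. By the second-order expansion of the Gaussian Kullback–Leibler divergence, its mean under the midpoint is

$$(1+o(1))\,\tfrac14\big\|(V^I)^{-1/2}\delta\,(V^I)^{-1/2}\big\|_{\mathrm F}^2=(1+o(1))\frac{\beta^2}{8\sigma^2}.$$

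It is a constant plus a quadratic form with coefficients $O(\beta)$, so its variance is $O(\beta^2)$.

Under $Q$, each of $\ln(dQ/dP_\pi)$ and $\ln(dQ/dP_{\pi'})$ is therefore the sum of two terms. One is at most $(1+o(1))N_f(T)s$. The other is a centered martingale of variance $O(Ts)=O(Js)$. By Chebyshev's inequality, both martingales are at most $(Js)^{2/3}$ with probability $1-o(1)$.

Together with (6), this gives an event of $Q$-probability at least $1/\omega!-o(1)$ on which both log-likelihood ratios are at most $(1+o(1))Js$. Every output is wrong for one of the two DAGs, so

$$P_\pi(\hat D\ne D_\pi)+P_{\pi'}(\hat D\ne D_{\pi'})\ \ge\ (1/\omega!-o(1))\,e^{-(1+o(1))Js}.$$

Since $Js\to\infty$, we obtain, uniformly over strategies,

$$\frac1{\omega!}\sum_\pi P_\pi(\hat D\ne D_\pi)\ \ge\ e^{-(1+o(1))Js}. \tag{7}$$

This proves the lower bound. ∎

*Proof of the lower bound in Theorem 2.* Let $G$ consist of $m=\lfloor p/\omega\rfloor$ disjoint cliques of size $\omega$, together with isolated vertices of variance $\sigma_0^2$. Put the above model on each clique, with independent uniformly random orderings. All resulting models lie in $\mathcal M(G,\beta,\sigma)$.

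A strategy for $G$ induces a randomized strategy of the same kind for any one clique, by simulating the others. By (7), each clique contains a wrong line with probability at least $e^{-(1+o(1))Js}$. Summing over the $m\ge p/(2\omega)$ cliques gives the bound. ∎

*Proof of Corollary 1.* Part (i) follows from Theorem 2 and Markov's inequality, since $Js\ge(1+\epsilon)\ln p$.

For (ii), extra samples can be discarded, so we may raise $n$ to $\lfloor(1-\epsilon)n^*\rfloor$. Then $Js\to\infty$ and $Js\le(1-\epsilon)\ln p$. Use the $m$ cliques and the prior of the preceding proof. Let $\rho$ be the optimal success probability for a single clique under the uniform prior. By (7), $\rho\le1-p^{-1+\epsilon-o(1)}$.

We claim that all $m$ cliques are recovered with probability at most $\rho^m$. For passive strategies, this follows by conditioning on the targets, since the cliques are then independent estimation problems.

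For active strategies, we use backward induction. Given any history, the posterior is a product over the cliques. After round $T$, the optimal conditional success probability is thus the product of the single-clique optima. Suppose this holds after round $t$. Given the earlier history and $I_t$, the data of round $t$ are independent across cliques, so the expectation of the product factorizes. Each factor depends on $I_t$ only through its part in one clique. Hence the maximum over $I_t$ factorizes too, and the statement holds after round $t-1$. This proves the claim.

Finally, $\rho^m\le\exp(-p^{\epsilon-o(1)})\to0$. ∎

## References

Andersson, S. A., Madigan, D., Perlman, M. D. (1997). A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics* 25.

Berlekamp, E. R. (1964). *Block Coding with Noiseless Feedback*. PhD thesis, MIT.

Chernoff, H. (1959). Sequential design of experiments. *Annals of Mathematical Statistics* 30.

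Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. *UAI*.

Choo, D., Shiragur, K., Bhattacharyya, A. (2022). Verification and search algorithms for causal DAGs. *NeurIPS*. arXiv:2206.15374.

Eberhardt, F. (2008). Almost optimal intervention sets for causal discovery. *UAI*.

Eberhardt, F., Glymour, C., Scheines, R. (2005). On the number of experiments sufficient and in the worst case necessary to identify all causal relations among N variables. *UAI*.

Elahi, M. Q., Wei, L., Kocaoglu, M., Ghasemi, M. (2024). Adaptive online experimental design for causal discovery. *ICML*. arXiv:2405.11548.

Faller, P. M., Janzing, D. (2025). On different notions of redundancy in conditional-independence-based discovery of graphical models. arXiv:2502.08531.

Greenewald, K., et al. (2019). Sample efficient active learning of causal trees. *NeurIPS*.

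Harviainen, J., Parviainen, P., Sharma, V. S. (2026). Learning Bayesian and Markov networks with an unreliable oracle. arXiv:2603.09563.

Hauser, A., Bühlmann, P. (2012). Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. *JMLR* 13.

Hauser, A.,ann Bühlmann, P. (2014). Two optimal strategies for active learning of causal models from interventional data. *International Journal of Approximate Reasoning* 55. arXiv:1205.4174.

He, Y.-B., Geng, Z. (2008). Active learning of causal networks with intervention experiments and optimal designs. *JMLR* 9.

Hu, H., Li, Z., Vetta, A. (2014). Randomized experimental design for causal graph discovery. *NIPS*.

Hyttinen, A., Eberhardt, F., Hoyer, P. O. (2013). Experiment selection for causal discovery. *JMLR* 14.

Shanmugam, K., Kocaoglu, M., Dimakis, A. G., Vishwanath, S. (2015). Learning causal graphs with small interventions. *NIPS*.

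Singleton, R. C. (1964). Maximum distance q-nary codes. *IEEE Transactions on Information Theory* 10.

Wang, Y., Solus, L., Yang, K. D., Uhler, C. (2017). Permutation-based causal inference algorithms with interventions. *NIPS*.

Xu, H., Zhang, C. (2026). FOCUS: Fixed-confidence online causal learning using sequential adaptive interventions. arXiv:2609.32165.
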